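# Estimating a mean from many marginal imputations when only the covariate pairs are smooth

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ding, Su, and Zhang impute a missing response by averaging $p$ imputations, each based on one covariate, under the assumption that every single covariate makes the missingness ignorable. One covariate already identifies the mean response, so we ask what the others contribute. We show that they can replace smoothness of the outcome regression and of the response probability. Suppose that the response is bounded, the response probabilities are bounded below, and each pair of covariates on $[0,1]$ has a bounded density ratio of mixed Hölder smoothness $\alpha\in(0,1]$. The covariates may be strongly dependent. Then the $p$ marginal regressions of any square-integrable variable are $\alpha$-Hölder, up to remainders whose total variance does not grow with $p$. As a consequence, a cell version of the averaged imputation is root-$n$ consistent for the mean when $\alpha>1/4$, $p\ge\sqrt n$, and the marginal densities are bounded below. For known uniform marginals and $p\ge3$, the minimax absolute error has order
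$$n^{-1/2}+p^{-1}+(pn^2)^{-2\alpha/(4\alpha+1)},$$
provided that $\alpha>1/12$ or $p\ge n^{1/(2\alpha)}$. The lower bound holds without this proviso.

**Keywords:** higher-order estimation; marginal ignorability; minimax rate; missing response data; multiple imputation

**Mathematics Subject Classification:** 62D10, 62G05, 62C20

## 1. Introduction

Estimating the mean of a partly observed response is a basic problem in surveys and observational studies. When the response $y$ is missing at random (MAR), the mean is identified by the outcome regression or by the response probability. Cheng [1] and Wang and Chen [2] obtained root-$n$ consistent estimators from kernel imputation, assuming that these functions are smooth.

Under MAR alone, some assumption of this kind is unavoidable. Robins and Ritov [3] showed that, with a continuous covariate and unrestricted nuisance functions, no estimator is uniformly consistent. For one covariate and two nuisance functions of Hölder order $\alpha<1/4$, Robins et al. [4] proved the lower bound $n^{-4\alpha/(4\alpha+1)}$. The higher-order estimators of [5] attain it under conditions on the covariate density. Balakrishnan et al. [6] and Jin and Syrgkanis [7] replaced smoothness by pilot estimates of known accuracy and showed that the product of the two pilot errors cannot be improved. When several adjustment sets are available, Rotnitzky and Smucler [8] compared their asymptotic variances, and Ghosh and Rothenhäusler [9] combined them to guard against invalid sets. Both approaches presuppose that the nuisance functions can be estimated well.

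For ultrahigh-dimensional data, Ding et al. [10] adopted a condition from the screening literature [11]. With $\delta$ denoting the response indicator, they assumed
$$y\perp\delta\mid x_j,\qquad j=1,\ldots,p,\tag{1.1}$$
and averaged the $p$ imputations based on the individual covariates. Under (1.1), each of these imputations targets the correct mean. It is therefore natural to ask whether averaging achieves anything that a bounded number of covariates cannot. The question is most interesting for strongly dependent covariates. For independent covariates and discrete variables, an inequality of Zhang and Yeung [12] bounds the mutual information of $y$ and $\delta$ by $H(y,\delta)/p^2$, which leaves little selection bias to remove.

This paper shows that averaging moves the smoothness requirement from the nuisance functions to the pairwise laws of the covariates, which are fully observed. For a bounded response with positive response probabilities, we obtain three results.

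1. If the covariate pairs have bounded density ratios of mixed smoothness $\alpha$, then the marginal regressions of any variable are $\alpha$-Hölder, apart from remainders of average mean square $O(1/p)$.
2. With marginal densities bounded below, the cell version of the imputation in [10] has error $O(n^{-1/2}+p^{-1})$ when $\alpha>1/4$. The same holds for Gaussian copulas with correlations bounded away from $\pm1$.
3. For known uniform marginals and $p\ge 3$, we determine the minimax rate when $\alpha>1/12$ or $p\ge n^{1/(2\alpha)}$. In particular, polynomially many covariates give the root-$n$ rate for every $\alpha>0$.

Thus (1.1) overcomes both the impossibility result of [3] and the threshold $1/4$ of [4], even when the selection bias is of constant order.

The first result resembles the split into common and idiosyncratic parts of Chamberlain and Rothschild [13]. Bounds based on the largest nonlinear correlation eigenvalue, as in Guo and Zhang [14], do not yield it, because that eigenvalue may be of order $p$ here. Our minimax estimator borrows the expansion and truncation of [5], the Haar calculus of Kerkyacharian and Picard [15], and the separate folds of Newey and Robins [16]. The lower bounds use random sign perturbations as in [3, 4], arranged so that MAR and all $p$ constraints in (1.1) hold exactly.

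Section 2 defines the estimators, Section 3 states the results, and Section 4 gives an example. Sections 5 and 6 contain conclusions and limitations. The proofs are collected in the Appendix.

## 2. Methodologies

### 2.1. Averaged marginal imputation

Let $(y_i,\boldsymbol X_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(y,\boldsymbol X,\delta)$, where $\boldsymbol X=(x_1,\ldots,x_p)^\top\in[0,1]^p$. We observe $(\delta_iy_i,\boldsymbol X_i,\delta_i)$ and estimate $\mu=\mathbb E(y)$. Define
$$\pi_j(x_j)=\mathbb E(\delta\mid x_j),\qquad m_j(x_j)=\mathbb E(y\mid x_j),\qquad a_j(x_j)=\mathbb E(\delta y\mid x_j).$$
Under (1.1), $a_j=\pi_jm_j$, so $\mu=\mathbb E(a_j/\pi_j)$ for every $j$.

Divide $[0,1]$ into $k$ equal cells, and write $x\sim_kx'$ when $x$ and $x'$ share a cell. For each nonrespondent $i$ and each $j$, draw $\tilde y^{(j)}_{i1},\ldots,\tilde y^{(j)}_{i\mathcal K}$ uniformly from the responses $y_{i'}$ with $\delta_{i'}=1$ and $x_{i'j}\sim_kx_{ij}$. All draws are independent given the data, and they are set to zero if there is no such respondent. Let
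$$\hat\mu_A=\frac1n\sum_{i=1}^n\Big\{\delta_iy_i+(1-\delta_i)\frac1{p\mathcal K}\sum_{j=1}^p\sum_{b=1}^{\mathcal K}\tilde y^{(j)}_{ib}\Big\}.$$
This is the mean of the imputed responses of [10], with the kernel replaced by $I(x\sim_kx')$.

### 2.2. Higher-order averaging

For small $\alpha$, the bias must be corrected on cells much shorter than $1/n$. Few observations share such a cell in any one covariate, but these coincidences can be pooled over the $p$ covariates. In this subsection the marginals are uniform.

For an array $g=(g_1,\ldots,g_p)$ of functions on $[0,1]$, put $\langle g\rangle=p^{-1}\sum_j\int_0^1g_j$. Operations on arrays act componentwise. Let $\lfloor z\rfloor_2$ be the largest power of two not exceeding $z$, and set
$$S=\max\{2,\lceil1/\alpha\rceil\},\qquad N=\lfloor n/(S+1)\rfloor_2,\qquad B=\lfloor N^\zeta\rfloor_2,$$
$$\bar k=\Big\lfloor\max\big\{N,\ \min\big(N^{1/(4\alpha)},(pN^2)^{1/(4\alpha+1)}\big)\big\}\Big\rfloor_2 .$$
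Here $\zeta=\min\{1/3,\ 1/2-1/(24\alpha)\}$ if $\alpha>1/12$, and $\zeta=1$ otherwise. We assume $N^\zeta\ge4$; for the finitely many smaller sample sizes, the estimate is $1/2$.

Let $k_\ell=\min(NB^\ell,\bar k)$ for $\ell=0,\ldots,J$, where $J$ is the first index with $k_J=\bar k$. The number $J$ is bounded in terms of $\alpha$ alone. Call $\boldsymbol\ell=(\ell_0,\ldots,\ell_s)\in\{0,\ldots,J+1\}^{s+1}$ *admissible* if it is zero or its largest entry occurs at least twice. Define
$$w(\boldsymbol\ell)=\prod_{t:\,\ell_t\ge1}k_{\ell_t-1},\qquad \mathcal L_s=\{\boldsymbol\ell\text{ admissible}:w(\boldsymbol\ell)<\bar k^2\}.$$
No member of $\mathcal L_s$ has an entry equal to $J+1$. Finally, the $k$-cell histogram of marks $z_{ij}$ on a fold $\mathcal I$ of size $N$ is the array whose $j$-th component is $x\mapsto(k/N)\sum_{i\in\mathcal I}z_{ij}I(x_{ij}\sim_kx)$.

**Algorithm 1: Higher-order averaged estimator**

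*Input:* the observed data, $\alpha$, and a lower bound $c_0$ for the $\pi_j$.

1. Take disjoint folds $\mathcal I_*,\mathcal I_0,\ldots,\mathcal I_{S-1}$ of size $N$.
2. Let $\hat\pi$ be the $\lfloor\sqrt N\rfloor_2$-cell histogram of the marks $\delta_i$ on $\mathcal I_*$, truncated to $[c_0,1]$.
3. Let $\hat g_t^{(k)}$ be the $k$-cell histogram on $\mathcal I_t$, with marks $\delta_iy_i/\hat\pi_j(x_{ij})$ for $t=0$ and $1-\delta_i/\hat\pi_j(x_{ij})$ for $t\ge1$.
4. Put $\hat d_{t,0}=\hat g_t^{(k_0)}$ and $\hat d_{t,\ell}=\hat g_t^{(k_\ell)}-\hat g_t^{(k_{\ell-1})}$ for $1\le\ell\le J$.
5. Return
$$\hat\mu_H=\sum_{s=0}^{S-1}\ \sum_{\boldsymbol\ell\in\mathcal L_s}\Big\langle\prod_{t=0}^s\hat d_{t,\ell_t}\Big\rangle .$$

## 3. Theoretical properties

Write $[u]_\alpha=\sup_{x\ne x'}|u(x)-u(x')|/|x-x'|^\alpha$. The constants $C$ and $c$ depend only on the constants in the conditions below, and never on $n$ or $p$.

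**Condition 1:** The response satisfies $0\le y\le1$, assumption (1.1) holds, and $\pi_j\ge c_0>0$ for every $j$.

**Condition 2:** Each $x_j$ has a density on $[0,1]$ that is at least $f_0>0$.

**Condition 3:** There are $\alpha\in(0,1]$ and $L<\infty$ such that, for $j\ne j'$, the law of $(x_j,x_{j'})$ has a density $0\le c_{jj'}\le L$ with respect to the product of its marginals, and
$$|c_{jj'}(s,t)-c_{jj'}(s',t)-c_{jj'}(s,t')+c_{jj'}(s',t')|\le L|s-s'|^\alpha|t-t'|^\alpha .$$

**Condition 4:** We have $x_j=\Phi(z_j)$, where each pair $(z_j,z_{j'})$ is standard bivariate normal with absolute correlation at most $\bar\rho<1$.

None of these conditions imposes smoothness on a regression function or a response probability. Condition 3 holds when the $c_{jj'}$ are uniformly Hölder of order $2\alpha\le1$. It also holds when the covariates are independent given a latent variable and their conditional densities, relative to the marginals, are uniformly bounded and $\alpha$-Hölder. Condition 4 is an alternative to Condition 3. Both allow the covariance matrix to have an eigenvalue of order $p$.

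**Theorem 3.1.** *Under Condition 3, every square-integrable random variable $Z$ admits decompositions $\mathbb E(Z\mid x_j)=u_j(x_j)+v_j(x_j)$ with*
$$\max_{j}\,[u_j]_\alpha\le\{L\operatorname{Var}(Z)\}^{1/2},\qquad\sum_{j=1}^p\mathbb E\{v_j^2(x_j)\}\le\operatorname{Var}(Z).$$

A single marginal regression may be arbitrarily rough, but the rough parts of all $p$ regressions share one variance budget. The bias of imputation is a product of two approximation errors, so these parts contribute only $O(1/p)$ after averaging.

**Theorem 3.2.** *Assume Conditions 1–3, or assume Conditions 1 and 4 and put $\alpha=1/3$. For all $k,\mathcal K\ge1$, there are i.i.d. centered variables $\psi_i$, each a function of the $i$-th observation and bounded by $C$, such that*
$$\mathbb E\Big|\hat\mu_A-\mu-\frac1n\sum_{i=1}^n\psi_i\Big|\le C\Big\{k^{-2\alpha}+\frac1p+\frac{\sqrt k}n+\frac1{\sqrt{np\mathcal K}}+ke^{-cn/k}\Big\}.$$
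*In particular, if $\alpha>1/4$ and $k=\lceil n/\log^2n\rceil$, then $\mathbb E|\hat\mu_A-\mu|\le C(n^{-1/2}+p^{-1})$ for $n\ge2$. If also $p/\sqrt n\to\infty$, the displayed remainder is $o(n^{-1/2})$.*

This estimator needs neither $\alpha$ nor the marginal densities, and one draw per covariate suffices. For the next two results, define
$$r_{n,p}=n^{-1/2}+p^{-1}+(pn^2)^{-2\alpha/(4\alpha+1)} .$$

**Theorem 3.3.** *Assume Conditions 1 and 3, with uniform marginals. If $\alpha>1/12$ or $p\ge n^{1/(2\alpha)}$, then $\mathbb E|\hat\mu_H-\mu|\le Cr_{n,p}$.*

Let $\mathcal P$ be the class of laws that have uniform marginals, satisfy Conditions 1 and 3, and also satisfy $y\perp\delta\mid\boldsymbol X$ and $\Pr(\delta=1\mid\boldsymbol X)\ge c_0$. The last two requirements are assumed in [10], although the upper bounds do not use them.

**Theorem 3.4.** *Let $\alpha\in(0,1]$, $L\ge2$, and $c_0\le1/4$. For all $n\ge1$ and $p\ge3$,*
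$$\inf_{\hat\mu}\sup_{P\in\mathcal P}\mathbb E_P|\hat\mu-\mu(P)|\ge c\,r_{n,p},$$
*where the infimum is over all estimators based on the observed data.*

For the class $\mathcal P$, Theorems 3.3 and 3.4 have the following consequences.

- No estimator is uniformly consistent when $p$ stays bounded.
- The minimax rate is $n^{-1/2}+p^{-1}$ for all $n$ and $p$ if and only if $\alpha\ge1/6$. Indeed, $(pn^2)^{-1/5}$ is a weighted geometric mean of these two terms, while for $\alpha<1/6$ the third term dominates at $p\asymp\sqrt n$.
- For $\alpha>1/12$, the root-$n$ rate is attainable if and only if $p\gtrsim\max\{n^{1/2},n^{1/(4\alpha)-1}\}$.
- If $p$ grows faster than every power of $n$, the root-$n$ rate is attainable for every $\alpha>0$.

**Remark 3.1.** *The third term of $r_{n,p}$ is the rate of [4] with $n^2$ replaced by $pn^2$. Although there are only $n$ responses, each covariate supplies a further set of close pairs of observations.*

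## 4. An illustrative example

The conditions permit a selection bias that does not decrease with $p$. Let $W=(W_1,W_2)\in\{-1,1\}^2$ and $0\le\tau\le1$, and suppose that
$$\Pr(W=w)=\frac{1+\tau w_1w_2}4,\qquad y=\frac{1+W_1}2,\qquad\Pr(\delta=1\mid W,\boldsymbol X)=\frac12+\frac{W_2}4.\tag{4.1}$$
Then $\mu=1/2$, whereas $\mathbb E(y\mid\delta=1)=1/2+\tau/4$.

Take functions $g_j$ with $|g_j|\le1/2$, $\int g_j=0$, and $\int g_j^2=\tau$. Given $W$, let the covariates be independent with densities
$$f_{j,W}(x)=\frac{\{1+W_1g_j(x)\}\{1+W_2g_j(x)\}}{1+\tau W_1W_2}.\tag{4.2}$$
The joint density of $(W,x_j)$ is $(1+W_1g_j)(1+W_2g_j)/4$. Hence $x_j$ is uniform and $W_1\perp W_2\mid x_j$, which gives Condition 1 with $c_0=1/4$. Moreover, $c_{jj'}(s,t)=\mathbb E\{f_{j,W}(s)f_{j',W}(t)\}$.

For $g_j(x)=x-1/2$, Condition 3 holds with $\alpha=1$ and an absolute constant $L$. The complete-case mean then has asymptotic bias $1/48$ for every $p$, while Theorem 3.2 applies.

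## 5. Conclusions

Under marginal ignorability, averaging over many covariates transfers smoothness from the covariate pairs to the marginal nuisance functions. The cost is an error of order $1/p$, which no estimator can avoid. With known uniform marginals, pooling higher-order corrections attains the minimax rate when $\alpha>1/12$ or $p\ge n^{1/(2\alpha)}$.

## 6. Discussion and future work

We have not determined the minimax rate when $\alpha\le1/12$ and $p<n^{1/(2\alpha)}$. Algorithm 1 uses $\alpha$, $c_0$, and the marginal laws, and it would be useful to remove this dependence. We also have not studied finite-sample performance numerically.

The results concern the mean and do not justify regressing the imputed responses on the covariates. For example, let the covariates be independent and centered, let $y=\boldsymbol X^\top\boldsymbol\beta_0+\varepsilon$ with independent centered noise, and let $y$ be observed completely at random with probability $q$. The population averaged imputation is then $\boldsymbol X^\top\boldsymbol\beta_0/p$, so the completed response has regression coefficient $\{q+(1-q)/p\}\boldsymbol\beta_0$.

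## References

1. P. E. Cheng, Nonparametric estimation of mean functionals with data missing at random, *J. Amer. Statist. Assoc.*, **89** (1994), 81–87.
2. D. Wang, S. X. Chen, Empirical likelihood for estimating equations with missing values, *Ann. Statist.*, **37** (2009), 490–517.
3. J. M. Robins, Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, *Stat. Med.*, **16** (1997), 285–319.
4. J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, *Electron. J. Stat.*, **3** (2009), 1305–1321.
5. J. M. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen, A. van der Vaart, Minimax estimation of a functional on a structured high-dimensional model, *Ann. Statist.*, **45** (2017), 1951–1987.
6. S. Balakrishnan, E. H. Kennedy, L. Wasserman, The fundamental limits of structure-agnostic functional estimation, arXiv:2305.04116.
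7. J. Jin, V. Syrgkanis, Structure-agnostic optimality of doubly robust learning for treatment effect estimation, *COLT*, 2025, arXiv:2402.14264.
8. A. Rotnitzky, E. Smucler, Efficient adjustment sets for population average treatment effect estimation in non-parametric causal graphical models, arXiv:1912.00306.
9. A. Ghosh, D. Rothenhäusler, Which covariates to adjust for? Specification-robust causal inference in observational studies, arXiv:2505.08729.
10. X. Ding, T. Su, Y. Zhang, An efficient iterative model averaging framework for ultrahigh-dimensional linear regression models with missing data, *AIMS Math.*, **10** (2025), 13795–13824.
11. X. He, L. Wang, H. G. Hong, Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data, *Ann. Statist.*, **41** (2013), 342–369.
12. Z. Zhang, R. W. Yeung, On characterization of entropy function via information inequalities, *IEEE Trans. Inform. Theory*, **44** (1998), 1440–1452.
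13. G. Chamberlain, M. Rothschild, Arbitrage, factor structure, and mean-variance analysis on large asset markets, *Econometrica*, **51** (1983), 1281–1304.
14. Z. Guo, C.-H. Zhang, Extreme eigenvalues of nonlinear correlation matrices with applications to additive models, arXiv:1904.12897.
15. G. Kerkyacharian, D. Picard, Estimating nonquadratic functionals of a density using Haar wavelets, *Ann. Statist.*, **24** (1996), 485–507.
16. W. K. Newey, J. M. Robins, Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138.
17. C. R. Hobby, J. R. Rice, A moment problem in $L_1$ approximation, *Proc. Amer. Math. Soc.*, **16** (1965), 665–670.

## Appendix

For a function of $x_j$, let $\|\cdot\|$ denote its $L^2$ norm under the law of $x_j$, and let $\Pi_k$ denote conditional expectation given the $k$-cell containing $x_j$.

**Proof of Theorem 3.1.** The claim is trivial for constant $Z$, so by scaling assume $\operatorname{Var}(Z)=1$. The set $\{u:[u]_\alpha\le\sqrt L\}$ is convex, and it is closed in $L^2$ by the Arzelà–Ascoli theorem. Let $u_j$ be the projection of $\mathbb E(Z\mid x_j)$ onto this set, and let $v_j$ be the residual.

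The projection inequality says that $u_j$ maximizes $\mathbb E(v_ju)$ over the set. Since the set contains all constants, $\mathbb E(v_j)=0$. Also,
$$\mathbb E(v_ju_j)=\sqrt L\,d_j,\qquad\text{where } d_j=\sup\{\mathbb E(v_j\phi):[\phi]_\alpha\le1\}.$$

Fix $j\ne j'$. By Condition 3, the function $t\mapsto c_{jj'}(s,t)-c_{jj'}(s',t)$ has seminorm at most $L|s-s'|^\alpha$. Hence $s\mapsto\mathbb E\{c_{jj'}(s,x_{j'})v_{j'}(x_{j'})\}$ has seminorm at most $Ld_{j'}$. Integrating this function against $v_j$ gives
$$|\mathbb E\{v_j(x_j)v_{j'}(x_{j'})\}|\le Ld_jd_{j'} .$$
With $V=\sum_j\|v_j\|^2$ and $D=\sum_jd_j$, the Cauchy–Schwarz inequality yields
$$V+\sqrt L\,D=\operatorname{Cov}\Big(Z,\sum_jv_j(x_j)\Big)\le(V+LD^2)^{1/2}.$$
Squaring gives $V^2+2V\sqrt L\,D\le V$, so $V\le1$. □

If $0\le Z\le1$, truncating $u_j$ to $[0,1]$ increases neither $[u_j]_\alpha$ nor $|v_j|$. In that case we may assume
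$$[u_j]_\alpha\le\sqrt L,\qquad|v_j|\le1,\qquad p^{-1}\sum_j\|v_j\|^2\le p^{-1}.\tag{A.1}$$

**Lemma A.1.** *Let $0\le Z\le1$ and $g_j=\mathbb E(Z\mid x_j)$. Under Condition 3, or under Condition 4 with $\alpha=1/3$,*
$$p^{-1}\sum_j\|(I-\Pi_k)g_j\|^2\le C(k^{-2\alpha}+p^{-1}).$$

**Proof of Lemma A.1.** Under Condition 3, use (A.1) together with $|(I-\Pi_k)u_j|\le\sqrt Lk^{-\alpha}$ and $\|(I-\Pi_k)v_j\|\le\|v_j\|$.

Under Condition 4, put $\epsilon=k^{-2/3}$. Let $h_j$ equal $(I-\Pi_k)g_j$ on the cells contained in $[\epsilon,1-\epsilon]$, and zero elsewhere. The discarded cells have total length at most $4\epsilon$, so it suffices to bound $H=p^{-1}\sum_j\|h_j\|^2$.

Let $T$ be the self-adjoint operator on $L^2[0,1]$ that multiplies the $\nu$-th Hermite polynomial of $\Phi^{-1}(x)$ by $\bar\rho^{\nu/2}$. Mehler's formula gives $|\mathbb E\{h_j(x_j)h_{j'}(x_{j'})\}|\le\|Th_j\|\,\|Th_{j'}\|$ for $j\ne j'$.

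If $\|\phi\|=1$, then $T\phi=\chi\circ\Phi^{-1}$ with $\mathbb E\{\chi'(z_j)^2\}\le\max_\nu\nu\bar\rho^\nu$. The derivative of $\Phi^{-1}$ is at most $2/\epsilon$ on $[\epsilon,1-\epsilon]$. Since $h_j$ integrates to zero on every cell, the Poincaré inequality on the cells gives $|\int h_jT\phi|\le C\|h_j\|/(k\epsilon)$. Thus $\|Th_j\|\le Ck^{-1/3}\|h_j\|$, and
$$H=\operatorname{Cov}\Big(Z,p^{-1}\sum_jh_j(x_j)\Big)\le\big(H/p+Ck^{-2/3}H\big)^{1/2}.$$
Therefore $H\le p^{-1}+Ck^{-2/3}$. □

**Proof of Theorem 3.2.** Under Condition 4 the marginals are uniform, so Condition 2 holds in both cases.

Fix $j$. For a cell $b$, let $N_b$ be its number of observations, $R_b$ its number of respondents, and $\bar y_b$ their mean response, with $\bar y_b=0$ if $R_b=0$. Put $\bar\mu_j=n^{-1}\sum_bN_b\bar y_b$. Given the data, $\hat\mu_A$ has mean $p^{-1}\sum_j\bar\mu_j$ and variance at most $1/(np\mathcal K)$.

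Let $\bar\pi_b=\mathbb E(\delta\mid x_j\in b)$ and $\bar m_b=\mathbb E(y\mid\delta=1,x_j\in b)$. For $x_{ij}\in b$, define $\psi_{ij}=\bar m_b+\delta_i(y_i-\bar m_b)/\bar\pi_b$. Let $G$ be the event that $R_b\ge nc_0f_0/(2k)$ for every $b$. Chernoff's inequality gives $\Pr(G^c)\le ke^{-cn/k}$. On $G$,
$$\bar\mu_j-\frac1n\sum_i\psi_{ij}=\frac1n\sum_b\frac{N_b-R_b/\bar\pi_b}{R_b}\sum_{i:\,x_{ij}\in b}\delta_i(y_i-\bar m_b).$$
Given the cell labels and the response indicators, the terms $\delta_i(y_i-\bar m_b)$ are independent, centered, and bounded by one. Furthermore, $\sum_b\mathbb E(N_b-R_b/\bar\pi_b)^2\le n/c_0$. The left side therefore has second moment at most $Ck/n^2$ on $G$, and it is bounded by $C$ on $G^c$.

It remains to center the $\psi_{ij}$. By (1.1), $\bar m_b=\mathbb E(\pi_jm_j\mid x_j\in b)/\bar\pi_b$, so
$$|\mathbb E\psi_{ij}-\mu|=\Big|\sum_b\Pr(x_j\in b)\frac{\operatorname{Cov}(\pi_j,m_j\mid x_j\in b)}{\bar\pi_b}\Big|\le\frac{\|(I-\Pi_k)\pi_j\|\,\|(I-\Pi_k)m_j\|}{c_0}.$$
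By Lemma A.1 with $Z=\delta$ and $Z=y$, the average of this bound over $j$ is at most $C(k^{-2\alpha}+p^{-1})$. Taking $\psi_i=p^{-1}\sum_j(\psi_{ij}-\mathbb E\psi_{ij})$ proves the displayed inequality. The remaining claims follow by substituting $k$. □

**Lemma A.2.** *Assume Condition 3 with uniform marginals, and condition on the fold $\mathcal I_*$. For $s<S$ and integers $q_0,\ldots,q_s\ge N$, let $\Lambda(q)$ be the product of the ratios $q_t/N$ with one largest ratio omitted. Then*
$$\operatorname{Var}\Big\langle\prod_{t=0}^s\hat g_t^{(q_t)}\Big\rangle\le\frac CN\Big\{1+\frac{\Lambda(q)}p\Big\}.$$

**Proof of Lemma A.2.** For nonempty $U\subseteq\{0,\ldots,s\}$, define
$$\Gamma_U\big((\xi_t)_{t\in U}\big)=\int_0^1\prod_{t\in U}q_tI(\xi_t\sim_{q_t}x)\,dx .$$
Integrating out one argument removes its index from $U$. Also, $\int\Gamma_U=1$ and $0\le\Gamma_U\le\prod_{t\in U}q_t/\max_{t\in U}q_t$.

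The statistic $T_j=\int\prod_t\hat g_{tj}^{(q_t)}$ is a multisample U-statistic that takes one observation from each of $s+1$ folds. Its kernel is the product of their marks, each bounded by $1/c_0$, and of $\Gamma_{\{0,\ldots,s\}}$ evaluated at their $j$-th coordinates. Let $h_{jU}$ be the conditional mean of this kernel given the observations indexed by $U$. Then $|\mathbb ET_j|\le C$, and $|h_{jU}|\le C\Gamma_U$, with $\Gamma_U$ again evaluated at the $j$-th coordinates.

Grouping pairs of tuples by the folds in which they use the same observation gives
$$\mathbb E(T_jT_{j'})=\sum_UN^{-|U|}(1-1/N)^{s+1-|U|}\,\mathbb E(h_{jU}h_{j'U}).$$
The term $U=\emptyset$ differs from $\mathbb ET_j\,\mathbb ET_{j'}$ by at most $C/N$.

If $j\ne j'$ and $U\neq\emptyset$, then $c_{jj'}\le L$ implies $\mathbb E|h_{jU}h_{j'U}|\le CL^{|U|}(\int\Gamma_U)^2\le C$. Hence $|\operatorname{Cov}(T_j,T_{j'})|\le C/N$.

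If $j=j'$, then $N^{-|U|}\mathbb E(h_{jU}^2)\le CN^{-|U|}\sup\Gamma_U\le C\Lambda(q)/N$, because every ratio $q_t/N$ is at least one. Averaging over $j$ and $j'$ completes the proof. □

**Proof of Theorem 3.3.** Note that $N\asymp n$, and that the number of index vectors is bounded in terms of $\alpha$.

*Step 1: Expansion.* Put $g_0=a/\hat\pi$ and $g_t=1-\pi/\hat\pi$ for $t\ge1$. The finite geometric series gives
$$\mu=\langle a/\pi\rangle=\sum_{s=0}^{S-1}\langle g_0g_1\cdots g_s\rangle+\big\langle m\,(1-\pi/\hat\pi)^S\big\rangle.\tag{A.2}$$
Let $k_*=\lfloor\sqrt N\rfloor_2$. Before truncation, $\hat\pi_j(x)$ is a rescaled binomial variable with mean $\Pi_{k_*}\pi_j(x)$ and $S$-th absolute central moment at most $C(k_*/N)^{S/2}$. Truncation can only bring it closer to $\pi_j(x)$. Applying (A.1) to $Z=\delta$ and using $S\ge\max(2,1/\alpha)$, we obtain
$$\mathbb E\langle|\hat\pi-\pi|^S\rangle\le C\{(k_*/N)^{S/2}+k_*^{-\alpha S}+p^{-1}\}\le C(n^{-1/2}+p^{-1}).$$
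This bounds the expected absolute value of the last term in (A.2). From now on we condition on $\mathcal I_*$.

*Step 2: Bias.* Define $D_0=\Pi_{k_0}$, $D_\ell=\Pi_{k_\ell}-\Pi_{k_{\ell-1}}$ for $1\le\ell\le J$, and $D_{J+1}=I-\Pi_{\bar k}$. Then
$$\langle g_0\cdots g_s\rangle=\sum_{\boldsymbol\ell}\theta_{\boldsymbol\ell},\qquad\theta_{\boldsymbol\ell}=\Big\langle\prod_{t=0}^sD_{\ell_t}g_t\Big\rangle .$$
If $\boldsymbol\ell$ has a unique largest entry $\ell\ge1$, the corresponding factor integrates to zero on every $k_{\ell-1}$-cell, while the other factors are constant there. Thus $\theta_{\boldsymbol\ell}=0$ unless $\boldsymbol\ell$ is admissible. For $\boldsymbol\ell\in\mathcal L_s$, the summand in $\hat\mu_H$ is unbiased for $\theta_{\boldsymbol\ell}$, by independence of the folds.

Consider an admissible $\boldsymbol\ell$ with $w=w(\boldsymbol\ell)\ge\bar k^2$. We have $|D_0g_t|\le1/c_0$. Since $\hat\pi$ is constant on the $k_0$-cells, (A.1) gives
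$$|D_\ell g_t|\le C\big(k_{\ell-1}^{-\alpha}+|D_\ell v|\big),\qquad|D_\ell v|\le2,\qquad\langle|D_\ell v|^2\rangle\le p^{-1}\qquad(\ell\ge1).$$
Here $v$ is the remainder for $Z=\delta y$ if $t=0$, and for $Z=\delta$ otherwise. Expanding the product of these bounds produces three kinds of terms.

- The term with no remainder factor is at most $Cw^{-\alpha}\le C\bar k^{-2\alpha}$.
- A term whose only remainder factor is at position $t$ integrates to at most $Cp^{-1/2}(w/k_{\ell_t-1})^{-\alpha}$. Admissibility implies $k_{\ell_t-1}^2\le w$, so this is at most $Cp^{-1/2}\bar k^{-\alpha}$.
- A term with two or more remainder factors integrates to at most $C/p$, by the Cauchy–Schwarz inequality.

The omitted terms therefore total at most $C(\bar k^{-2\alpha}+p^{-1})\le Cr_{n,p}$.

*Step 3: Variance.* For $\boldsymbol\ell\in\mathcal L_s$, put $\Lambda=\Lambda(k_{\ell_0},\ldots,k_{\ell_s})$. Expand each $\hat d_{t,\ell_t}$ into histograms. Since $\Lambda(q)$ is nondecreasing in each $q_t$, Lemma A.2 bounds the variance of the summand by $CN^{-1}(1+\Lambda/p)$.

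If $\boldsymbol\ell$ has at most two positive entries, then $\Lambda\le\bar k/N$. Suppose it has $r+1$ positive entries, with $r\ge2$. Omitting the largest of the $r+1$ factors of $w(\boldsymbol\ell)$ leaves at most $w(\boldsymbol\ell)^{r/(r+1)}$. Since $k_\ell\le Bk_{\ell-1}$,
$$\Lambda\le(B/N)^r\,\bar k^{2r/(r+1)}\le\frac{\bar k}N\Big(\frac{B^2\bar k^{1/3}}N\Big)^{r-1}.\tag{A.3}$$

If $\alpha>1/12$, the choices of $\zeta$ and $\bar k$ give $B^2\bar k^{1/3}\le N$. Hence $\Lambda\le\bar k/N$ in all cases, and the standard deviation of $\hat\mu_H$ is at most
$$C\big[N^{-1/2}+\{\bar k/(pN^2)\}^{1/2}\big]\le Cr_{n,p}.$$
If $\alpha\le1/12$ and $p\ge n^{1/(2\alpha)}$, then $B\le N$, and the first inequality in (A.3) shows that $\Lambda\le\bar k^2\le p$ in all cases. The standard deviation is then at most $CN^{-1/2}$. Combining the three steps proves the theorem. □

The next lemma reduces the lower bound to laws of the form (4.1) and supplies the MAR property.

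**Lemma A.3.** *Let $p\ge3$ and $c_0\le1/4$. Consider a law $\bar P$ and finitely many laws $P_\omega$, all of the form (4.1) with the same $\tau$, with uniform marginals, and satisfying Condition 3. Suppose that:*

*(i) Under each $P_\omega$, assumption (1.1) holds, and the covariates are conditionally independent given a finite-valued function $U$ of $(W,\boldsymbol X)$ that determines $W$.*

*(ii) Under $\bar P$, $\delta$ is independent of $\boldsymbol X$.*

*(iii) The average of the laws $P_\omega^{\otimes n}$ is within total variation distance $1/2$ of $\bar P^{\otimes n}$.*

*Then the minimax risk over $\mathcal P$ is at least $\tau/32$.*

**Proof of Lemma A.3.** Fix $\omega$, and let $f_{j,U}$ be the conditional density of $x_j$. Divide $[0,1]$ into $M\ge4n^2$ equal cells. For finitely many integrable functions on an interval, there is a $\{-1,1\}$-valued function orthogonal to all of them [17]. We may therefore choose sign functions $s_1,s_2,s_3$ such that $s_jf_{j,u}$ integrates to zero on every cell, for every value $u$ of $U$.

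Keep the law of $U$ and the rule (4.1), and replace the conditional density of $\boldsymbol X$ by
$$\{1+W_1s_1(x_1)s_2(x_2)s_3(x_3)\}\prod_{j=1}^pf_{j,U}(x_j).$$
Every pair of indices omits one of $1,2,3$, so the law of each $(y,\delta,x_j,x_{j'})$ is unchanged. Under the new law, $W_1=s_1s_2s_3$ almost surely. Thus $y$ is a function of $\boldsymbol X$, and MAR holds. Also $\Pr(\delta=1\mid\boldsymbol X)\ge1/4$ by (4.1). The new law therefore belongs to $\mathcal P$, and its mean is $1/2$.

These properties persist if $s_1$ is multiplied by an independent random sign on each cell. After averaging over those signs, the density of $n$ observations equals that under $P_\omega^{\otimes n}$ whenever $x_{11},\ldots,x_{n1}$ lie in distinct cells. The complementary event has probability at most $n^2/M\le1/4$. Averaging also over $\omega$ gives a prior on $\mathcal P$ whose mixture is within distance $3/4$ of $\bar P^{\otimes n}$.

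Define $P_0$ by drawing $(y,\boldsymbol X)$ from $\bar P(\cdot\mid\delta=1)$ and drawing $\delta$ independently with mean $1/2$. By (ii), $P_0$ and $\bar P$ have the same covariate law and the same observed-data law. Hence $P_0\in\mathcal P$, and $\mu(P_0)=1/2+\tau/4$. Le Cam's two-point inequality bounds the risk below by $(\tau/4)(1-3/4)/2=\tau/32$. □

**Proof of Theorem 3.4.** We treat the three terms of $r_{n,p}$ separately.

*The term $n^{-1/2}$.* Let $y$, $\delta$, and the covariates be mutually independent, with $\Pr(\delta=1)=1/2$. The usual comparison of Bernoulli responses with means $1/2$ and $1/2+c/\sqrt n$ gives the bound.

*The term $p^{-1}$.* Let $\boldsymbol X$ be uniform on $[0,1]^p$, so that $c_{jj'}=1$, and take $k\ge2pn^2$ cells. For signs $\omega=(\omega_{jb})$, let $\sigma_j(x)$ equal $\omega_{jb}$ on the left half of cell $b$ and $-\omega_{jb}$ on its right half. For each fixed $\omega$, the variables $\sigma_j=\sigma_j(x_j)$ are independent fair signs.

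Let $A$ be the sign of $\sum_j\sigma_j$, with ties broken by a fair coin. By symmetry,
$$\mathbb E(A\mid x_j)=\gamma\sigma_j,\qquad\gamma=p^{-1}\mathbb E\Big|\sum_j\sigma_j\Big|\in\big[(3p)^{-1/2},1\big].$$
The lower bound on $\gamma$ follows from Hölder's inequality and $\mathbb E(\sum_j\sigma_j)^4\le3p^2$. By continuity, there is $\eta\in[\gamma/2,1]$ with $2\eta=\gamma(1+\eta^2)$. Put $\tau=\eta^2\ge1/(12p)$.

Independently of $(\boldsymbol X,A)$, set $W=(A,A)$ with probability $(1+\tau)/2$. Otherwise set $W=(\xi,-\xi)$, where $\xi$ is an independent fair sign. Then
$$\mathbb E(W_1\mid x_j)=\mathbb E(W_2\mid x_j)=\eta\sigma_j,\qquad\mathbb E(W_1W_2\mid x_j)=\eta^2 .$$
Thus $W_1\perp W_2\mid x_j$, and $W$ has the law in (4.1). Defining $y$ and $\delta$ by (4.1) gives (i), with $U=(W,\sigma_1,\ldots,\sigma_p)$.

Let $\bar P$ be the law (4.1) with $\boldsymbol X$ uniform and independent of $W$, which satisfies (ii). Except on an event of probability at most $pn^2/k\le1/2$, no two observations share a cell in any coordinate. Given such covariates and a uniformly random $\omega$, all the signs $\sigma_j(x_{ij})$ are independent and fair. This proves (iii), and Lemma A.3 gives the bound $c/p$.

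*The third term.* Fix a nonzero Lipschitz function $\phi$ on $[0,1]$ with $|\phi|\le1$, $\phi(0)=\phi(1)=0$, and $\int\phi=0$. Put $k=\lceil(pn^2)^{1/(4\alpha+1)}\rceil$ and $\eta=c_1k^{-\alpha}$, where $c_1\le1/2$. On cell $b=0,\ldots,k-1$, define
$$g_j(x)=\eta\,\omega_{jb}\,\phi(kx-b).$$
Let $P_\omega$ be given by (4.1) and (4.2), with $\tau=\eta^2\int\phi^2$. Then (i) holds with $U=W$.

The function $g_j^2$ depends on neither $j$ nor $\omega$. Let $\bar P$ be obtained by replacing $f_{j,W}$ with
$$\bar f_W=\frac{1+W_1W_2g_j^2}{1+\tau W_1W_2}.$$
Under $\bar P$, the marginals are uniform, and $\boldsymbol X$ depends on $W$ only through $W_1W_2$, which is independent of $W_2$. This gives (ii).

We have $|g_j|\le c_1$ and $[g_j]_\alpha\le Cc_1$. For small $c_1$, all the densities $f_{j,W}$ and $\bar f_W$ are therefore bounded by $\sqrt2$ and have seminorm at most one. Hence Condition 3 holds with $L=2$ under $\bar P$ and every $P_\omega$.

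Finally, $f_{j,W}-\bar f_W=(W_1+W_2)g_j/(1+\tau W_1W_2)$. For two sign arrays $\omega$ and $\omega'$, it follows that
$$\int\frac{f^\omega_{j,W}f^{\omega'}_{j,W}}{\bar f_W}=1+\frac{\lambda_W}k\sum_b\omega_{jb}\omega'_{jb},\qquad0\le\lambda_W\le4\eta^2,$$
where $\lambda_W$ depends only on $W$. Condition on the $n$ copies of $W$, and use $1+t\le e^t$ and $\cosh t\le e^{t^2/2}$. The chi-squared divergence of the mixture from $\bar P^{\otimes n}$ then satisfies
$$1+\chi^2\le\{\cosh(4n\eta^2/k)\}^{pk}\le\exp(8pn^2\eta^4/k)\le\exp(8c_1^4)<2 .$$
The total variation distance is at most $\sqrt{\chi^2}/2$, so (iii) holds. Lemma A.3 gives the bound $\tau/32\ge c(pn^2)^{-2\alpha/(4\alpha+1)}$.

Taking the largest of the three lower bounds completes the proof. □
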